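\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\hx}{\hat{x}}

\begin{document}
\begin{frontmatter}
\title{Pinning undirected Lipschitz networks with Markovian switching:
event timing and strong full-state diffusion attain the exact threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when a linearly coupled network with Markovian switching links and pinned nodes can be stabilized by choosing only its coupling strength and its event times. The node dynamics is globally Lipschitz, the graphs are undirected, and the eigenvalues of the inner coupling matrix have positive real parts. A class of directed graphs is also covered. Let $\chi$ be the uniform exponent at which uncoupled trajectories diverge from the target, and let $\gamma$ be the smallest rate at which the chain escapes from the modes that isolate a set of nodes. We prove that uniform exponential stability in mean square can be achieved if and only if $2\chi<\gamma$. More precisely, for every $p>0$, the supremum of the achievable decay rates of the $p$th moment is $\gamma-p\chi$. No rule with continuous monitoring exceeds this value. For sufficiently strong coupling, a rule with discrete monitoring approaches it and has a deterministic positive minimum inter-event time. This rule uses a common clock and the current mode, and leaves all coupling weights unchanged. In this setting the criterion replaces the sufficient matrix inequality of Lu, Han and Chen. On a switching path of $m$ nodes, it admits node dynamics at least $(2m^2+1)/6$ times as unstable as persistent coupling of any strength does.
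\end{abstract}
\begin{keyword}
pinning control; event-triggered rule; Markovian switching; necessary and sufficient condition
\end{keyword}
\end{frontmatter}

\section{Introduction}

Steering a large network of dynamical systems to a common trajectory is a basic problem of control and synchronization. In pinning control, only a few nodes receive feedback from the target, and diffusion carries its effect to the others \cite{Chen07}. Han, Lu, Li and Chen \cite{Han14} gave sufficient conditions for stability when the links and the pinned nodes are driven by a Markov chain. Their coupling is \emph{persistent}: it uses the current states at all times. Event-triggered control instead holds each input between updates, which saves computation and communication \cite{Tabuada,Dimarogonas}.

The starting point of the present paper is the work of Lu, Han and Chen \cite{LHC}, which combines Markovian switching with event-triggered diffusion and pinning. Their main theorem gives mean square exponential stability under a QUAD condition and a family of coupled matrix inequalities. Other sufficient conditions were obtained for networks with jumping parameters \cite{Shao}, for fast switching with Lipschitz nodes \cite{Han16}, and for quasi-synchronization of heterogeneous nodes \cite{LiuTay}. The rules of \cite{LHC,Han16} keep the sampling error small, so that the network imitates a stable persistent one. Such an argument says nothing about a network that persistent coupling fails to stabilize.

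Some recent papers study unstable nodes on graphs that are disconnected at every instant. For linear agents, \cite{ChenLiuHuang} allows a degree of instability that is limited by products of projections onto the kernels of the coupling matrices. For Lipschitz agents with random link failures, \cite{Xu} obtains sufficient conditions by setting the weights of harmful links to zero. When nodes may process and forward arbitrary data, more is known. Gupta et al.\ \cite{Gupta} characterized mean square estimation and control of a linear plant over an erasure network by a cut condition, and Mitra et al.\ \cite{Mitra} designed observers for time-varying graphs in which a node adopts the estimate of a better informed neighbor. Cut conditions and the idea of adopting the better state come from this literature. Neither transfers directly to the model of \cite{LHC}. There a node cannot ignore a neighbor or overwrite its state, and diffusion pulls a node that has reached the target away from it again.

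We show that event times alone remove this obstruction. By sampling at slightly different instants, the nodes of a connected component can all be driven close to the state of any chosen member, in place of their average (Lemma~\ref{lem:copy}). This leads to the following results for the control law of \cite{LHC}. They hold for globally Lipschitz nodes, undirected graphs, and an inner coupling matrix whose eigenvalues have positive real parts, and more generally under Assumptions~\ref{as:lip} and~\ref{as:net}.
\begin{enumerate}
\item Some coupling strength and some updating rule give uniform exponential stability in the $p$th moment if and only if $p\chi<\gamma$. Here $\chi$ depends only on the node dynamics and the target, and $\gamma$ only on the switching graphs and the chain. The supremum of the decay rates is $\gamma-p\chi$ (Theorems~\ref{thm:upper} and~\ref{thm:main}).
\item The hypotheses of \cite[Theorem 1]{LHC} imply $2\chi<\gamma$ (Proposition~\ref{prop:lmi}). The converse fails by a factor that can grow quadratically with the number of nodes (Section~\ref{sec:ex}).
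\item The stabilizing rule observes states only at event times, and the inter-event times of every node have a deterministic positive lower bound (Proposition~\ref{prop:zeno}).
\end{enumerate}
The rule needs a common clock and knowledge of the current mode. Its coupling strength must be large, possibly larger than one that satisfies the inequalities of \cite{LHC}.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:cont} bounds what any rule can achieve, even with continuous monitoring, and Section~\ref{sec:disc} approaches that bound with discrete monitoring. Section~\ref{sec:ex} gives examples, Section~\ref{sec:lim} discusses strengths and limitations, and Section~\ref{sec:con} concludes.

\section{Problem formulation}\label{sec:prob}

On the node set $V=\{1,\dots,m\}$, consider the system
\begin{equation}\label{sys}
\dot x_i(t)=f(x_i(t))+\theta_i(t),\qquad x_i(t)\in\R^n,\quad i\in V,
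\end{equation}
where, for $t_k^i\le t<t_{k+1}^i$,
\begin{equation}\label{law}
\theta_i(t)=-c\sum_{j=1}^m L_{ij}(\sigma_t)\Gamma\big[x_j(t_k^i)-x_i(t_k^i)\big]
-c\epsilon D_i(\sigma_t)\Gamma\big[x_i(t_k^i)-s(t_k^i)\big].
\end{equation}
The target $s(t)$, $t\ge0$, solves $\dot s=f(s)$. The coupling strength $c$ and the relative pinning gain $\epsilon$ are positive, and $\Gamma\in\R^{n\times n}$. The process $\sigma_t$ is a right-continuous homogeneous Markov chain on the set of \emph{modes} $\mathbb S=\{1,\dots,N\}$, with generator $Q=[q_{uv}]$. Put $\bar q=\max_u(-q_{uu})$. Each $L(u)$ is a graph Laplacian: its rows sum to zero, its off-diagonal entries are nonpositive, and $L_{ij}(u)<0$ means that there is a link from $j$ to $i$. Finally, $D_i(u)=1$ if node $i$ is pinned in mode $u$, $D_i(u)=0$ otherwise, and $D(u)=\operatorname{diag}(D_i(u))$. This is the model of \cite{LHC}, with $\Gamma$ in the pinning term as in equations (3) and (12) of that paper.

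Write $\|\cdot\|$ for the Euclidean norm on $\R^n$. For $y=(y_1,\dots,y_m)\in\R^{mn}$ put $|y|=\max_i\|y_i\|$, and use $|\cdot|$ also for the induced matrix norm. Let
\[
\hx_i=x_i-s,\qquad F_i(t,y)=f(s(t)+y_i)-f(s(t)),\qquad
A(u)=\big(L(u)+\epsilon D(u)\big)\otimes\Gamma,
\]
and $\kappa=\max_u|A(u)|$. The errors satisfy
\begin{equation}\label{err}
\dot{\hx}_i(t)=F_i(t,\hx(t))-c\big[A(\sigma_t)\hx(t_k^i)\big]_i,
\qquad t_k^i\le t<t_{k+1}^i .
\end{equation}

An \emph{updating rule} assigns event times $t_0=t_0^i<t_1^i<\cdots$ to each node, as measurable functions of the initial time $t_0$, the initial state and the path of the chain. The sequences may be finite, but have no finite accumulation point. \emph{Persistent coupling} means \eqref{err} with $t$ in place of $t_k^i$.

\begin{definition}\label{def:rate}
Let $p>0$ and $\delta\in\R$. The system has \emph{$p$th moment rate $\delta$} if there is $M$ such that
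\begin{equation}\label{rate}
\E|\hx(t)|^p\le Me^{-\delta(t-t_0)}|\hx(t_0)|^p
\end{equation}
for all $t\ge t_0\ge0$, all initial states and all initial modes. It is \emph{uniformly exponentially stable in the $p$th moment} if it has a positive rate. The case $p=2$ is stability in mean square.
\end{definition}

\begin{assumption}\label{as:lip}
The map $f$ is globally Lipschitz, with constant $\ell$.
\end{assumption}

\begin{assumption}\label{as:net}
In every mode, each link lies on a directed cycle. The matrix $\Gamma$ is nonsingular, and the nonzero eigenvalues of each $A(u)$ have positive real parts.
\end{assumption}

Assumption~\ref{as:net} holds if the graphs are undirected and the eigenvalues of $\Gamma$ have positive real parts. By Gershgorin's theorem, it also holds if $\Gamma=I_n$ and each graph is a disjoint union of strongly connected digraphs. No graph has to be connected, and a mode may have no pinned node.

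Two numbers will decide stabilizability. Let $\phi_t$ be the flow of $\dot x=f(x)$.

\begin{definition}
The \emph{divergence exponent} $\chi$ is the infimum of the real numbers $a$ for which there is $M_a$ with
\begin{equation}\label{chi}
\|\phi_t(\xi)-s(t_0+t)\|\le M_ae^{at}\|\xi-s(t_0)\|
\qquad\text{for all } t_0,t\ge0,\ \xi\in\R^n .
\end{equation}
\end{definition}

This is a nonlinear form of the classical upper Bohl exponent. Assumption~\ref{as:lip} gives $-\ell\le\chi\le\ell$. If $f$ is linear, $\chi$ is the largest real part of its eigenvalues. If $(\xi-\xi')^\top G[f(\xi)-f(\xi')]\le a(\xi-\xi')^\top G(\xi-\xi')$ for all $\xi,\xi'$ and some positive definite $G$, then $\chi\le a$.

\begin{definition}
For nonempty $S\subset V$, let $U_S$ be the set of modes in which no node of $S$ is pinned and no link joins $S$ and $V\setminus S$. Let $Q_S$ be the principal submatrix of $Q$ indexed by $U_S$. Put
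\[
\gamma_S=-\max\{\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }Q_S\},
\]
with $\gamma_S=\infty$ if $U_S$ is empty. The \emph{escape rate} is $\gamma=\min_S\gamma_S\in[0,\infty]$, where $S=V$ is included.
\end{definition}

For $u\in U_S$, the probability that the chain started at $u$ stays in $U_S$ for a time $t$ is the $u$th row sum of the nonnegative matrix $e^{Q_St}$.

\section{Continuous monitoring}\label{sec:cont}

Under continuous monitoring, the event times may depend on the instantaneous states. We bound the rate of every such rule. The bound remains true if each node sees the whole network and the future of the chain. It rests on the fact that an isolated group of nodes with equal states receives no input, whenever its members sample.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:lip} holds, and let $c$, $\epsilon$, $\Gamma$ and the graphs be arbitrary. If the system has $p$th moment rate $\delta$ under some updating rule, or under persistent coupling, then $\delta\le\gamma-p\chi$.
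\end{theorem}

\begin{proof}
Fix $S$ with $U_S\ne\emptyset$, and start all nodes at the same point $\xi$ at time $t_0$. Suppose that the chain stays in $U_S$ on $[t_0,t_0+t]$. The equations of the nodes in $S$ then involve only nodes in $S$ and contain no pinning term. For any event times, and for persistent coupling, they are solved by $x_i(t_0+\tau)=\phi_\tau(\xi)$, $i\in S$. By uniqueness, this is their actual trajectory.

The largest row sum of $e^{Q_St}$ is at least its spectral radius $e^{-\gamma_St}$. Take an initial mode with the largest row sum. Then \eqref{rate} gives
\[
e^{-\gamma_St}\|\phi_t(\xi)-s(t_0+t)\|^p\le\E|\hx(t_0+t)|^p
\le Me^{-\delta t}\|\xi-s(t_0)\|^p .
\]
Since $t_0$, $t$ and $\xi$ are arbitrary, $\chi\le(\gamma_S-\delta)/p$. Now minimize over $S$.
\end{proof}

The hypotheses of \cite[Theorem 1]{LHC} are as follows. There are $\alpha,\beta>0$, a positive definite $G$ and diagonal positive definite matrices $P(u)$ such that, for all $\xi,\xi'$ and $u$,
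\begin{gather}
(\xi-\xi')^\top G\big[f(\xi)-f(\xi')-\alpha\Gamma(\xi-\xi')\big]
\le-\beta(\xi-\xi')^\top G(\xi-\xi'),\label{quad}\\
\big\{P(u)[\alpha I_m-cL(u)-c\epsilon D(u)]\otimes G\Gamma\big\}^{sym}
+\frac12\sum_v q_{uv}P(v)\otimes G\le0,\label{lmi}
\end{gather}
where $\{\cdot\}^{sym}$ is the symmetric part.

\begin{proposition}\label{prop:lmi}
Under Assumption~\ref{as:lip}, conditions \eqref{quad} and \eqref{lmi} imply that persistent coupling has mean square rate $2\beta$. Hence they imply $\gamma-2\chi\ge2\beta>0$.
\end{proposition}

\begin{proof}
As in \cite{Han14,LHC}, let $\mathcal V(\hx,u)=\frac12\hx^\top(P(u)\otimes G)\hx$. Under persistent coupling, \eqref{quad} bounds the generator applied to $\mathcal V$ by $-2\beta\mathcal V$ plus the quadratic form of the matrix in \eqref{lmi}. The errors have deterministic bounds on bounded time intervals, so Dynkin's formula applies to $e^{2\beta t}\mathcal V$ and gives \eqref{rate} with $p=2$ and $\delta=2\beta$. Theorem~\ref{thm:upper} gives the second claim.
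\end{proof}

\section{Discrete monitoring}\label{sec:disc}

From now on, Assumptions~\ref{as:lip} and~\ref{as:net} are in force, and a node reads states only at its own event times. We first find event times that copy one node's state to its component when $f=0$. We then estimate the effect of $f$ when these events are run quickly. The rule is obtained by starting such a run after the jumps of the chain.

Fix a mode $u$ and write $A=A(u)$. The graph is a disjoint union of strongly connected components, and $A$ is block diagonal with respect to them. Call a component \emph{pinned} if it contains a pinned node. On a pinned component, $L(u)+\epsilon D(u)$ is irreducibly diagonally dominant and therefore nonsingular. On an unpinned component, $L(u)$ has a simple zero eigenvalue, with right eigenvector $\mathbf 1$ and a positive left eigenvector $\pi$ whose entries sum to one.

Let $\Pi$ be the block diagonal matrix that equals $0$ on pinned components and $(\mathbf 1\pi^\top)\otimes I_n$ on unpinned ones. Then $\Pi$ is a projection onto $\ker A$, $\Pi A=A\Pi=0$, $|\Pi|\le1$, and $A$ is invertible on $\ker\Pi$. Fix $h>0$ so small that $|1-h\lambda|<1$ for all nonzero eigenvalues $\lambda$ of all the matrices $A(u)$. With $B=I-hA$ we have $B^k\to\Pi$. Fix an integer $\nu\ge1$ such that
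\begin{equation}\label{nu}
|B^\nu-\Pi|\le\tfrac14\qquad\text{in every mode.}
\end{equation}

Choose a \emph{leader} $r$ in each unpinned component. The associated \emph{copy matrix} $R$ is defined by
\[
(Ry)_i=\begin{cases}
y_r,& i\text{ lies in an unpinned component with leader }r,\\
0,& i\text{ lies in a pinned component.}
\end{cases}
\]
It satisfies $|R|\le1$, $AR=0$ and $R\Pi=\Pi$.

A \emph{step} is a time interval at whose start every node samples, and inside which each node samples at most once more. It is \emph{plain} if there is no further sample. A \emph{schedule} is a finite sequence of consecutive steps. Its \emph{matrix} $\Phi$ sends the initial value to the final value of
\begin{equation}\label{lin}
\dot y_i(t)=-[Ay(t_k^i)]_i,\qquad t_k^i\le t<t_{k+1}^i .
\end{equation}
Every schedule fixes the vectors in $\ker A$, so $\Phi R=R$.

To see how a schedule can copy, take two scalar nodes joined by a link of weight one, with $y_1(0)=0$ and $y_2(0)=1$. They meet at the value $1/2$ at time $1/2$. Only node 1 samples then, so it stops, while node 2 moves on and reaches $-1/2$ at time $3/2$. Now both sample. At time $2$ both are at $0$, the initial value of node 1. The next lemma gives an approximate version for every component and every leader. Plain steps produce polynomials in the Laplacian, a device known from finite-time averaging \cite{Hendrickx}, but they preserve $\Pi y$. The extra samples serve to move $\Pi y$ to a prescribed place.

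\begin{lemma}\label{lem:copy}
For every $\eta>0$ there are $b\ge H\ge h$ with the following property. For every mode and every choice of leaders, there is a schedule of total length $b$ whose matrix satisfies $|\Phi-R|\le\eta$. Its first step is plain and has length $H$, and all its other steps have length $h$.
\end{lemma}

\begin{proof}
Consider one component and a step of length $h$, in which some of its nodes sample again at a common offset $\tau\in(0,h)$. Let $E$ be the coordinate projection onto these nodes. Since $y(\tau)=(I-\tau A)y(0)$, each of them ends at
\[
y_i(h)=y_i(0)-\tau[Ay(0)]_i-(h-\tau)[A(I-\tau A)y(0)]_i .
\]
The other nodes end at $[By(0)]_i$. On this component, the step therefore has the matrix
\begin{equation}\label{step}
B+\tau(h-\tau)EA^2 .
\end{equation}

Take the direct sum, over all modes, of the restrictions of $A$ to $\ker\Pi$. It is invertible, so by the Cayley--Hamilton theorem its inverse cube is a real polynomial in it. As $A=(I-B)/h$, there are real numbers $g_0,\dots,g_d$ such that
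\begin{equation}\label{poly}
A^3\sum_{k=0}^dg_kB^k=I-\Pi\qquad\text{in every mode.}
\end{equation}
Indeed, both sides are the identity on $\ker\Pi$ and vanish on $\ker A$.

Begin with a plain step of large length $H$, whose matrix is $Y_0=I-HA$. Continue with steps $k=0,\dots,d$ of length $h$. They are plain on pinned components, and step $k$ is plain if $g_k=0$. Otherwise, on an unpinned component with leader $r$, choose the offset $\tau\in(0,h)$ of step $k$ so that
\[
\tau(h-\tau)=\frac{|g_k|}{\pi_rH},
\]
which is possible for large $H$. If $g_k<0$, only the leader samples again. If $g_k>0$, all nodes of the component except the leader sample again.

By \eqref{step}, step $k$ has the matrix $B+H^{-1}Z_kA^2$, with $Z_k$ independent of $H$. Let $E_r$ be the projection onto the leader. On its component, $\Pi E_r=\pi_rR$. Since $\Pi A=0$, also $\Pi(I-E_r)A^2=-\pi_rRA^2$ there. On pinned components, $\Pi=R=0$. So, for either sign of $g_k$,
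\[
\Pi Z_kA^2=-g_kRA^2 .
\]
Put $Y_{k+1}=(B+H^{-1}Z_kA^2)Y_k$. By induction, $H^{-1}Y_k\to-B^kA$ as $H\to\infty$. Moreover, $\Pi Y_0=\Pi$ and
\[
\Pi Y_{k+1}=\Pi Y_k-g_kRA^2\,H^{-1}Y_k .
\]
Summing over $k$ and using \eqref{poly}, we obtain
\[
\lim_{H\to\infty}\Pi Y_{d+1}=\Pi+RA^3\sum_{k=0}^dg_kB^k=\Pi+R(I-\Pi)=R .
\]
There are finitely many modes and choices of leaders. Fix one $H\ge h$ for which $|\Pi Y_{d+1}-R|\le\eta/2$ in all cases. Then fix one $k'$ for which $|(B^{k'}-\Pi)Y_{d+1}|\le\eta/2$ in all cases. Appending $k'$ plain steps of length $h$ gives $\Phi=B^{k'}Y_{d+1}$, as required.
\end{proof}

To run a schedule \emph{at speed $c$} means to divide all its lengths and offsets by $c$. For $b>0$ put $C_b=e^{(2\ell+\kappa)b}$.

\begin{lemma}\label{lem:pert}
Let a schedule of any length $b$, with matrix $\Phi$, be run at speed $c\ge1$ from time $t'$. Suppose that $\dot y_i(t)=\omega_i(t)-c[Ay(t_k^i)]_i$ and $|\omega(t)|\le2\ell|y(t)|$. Then $|y(t)|\le C_b|y(t')|$ on $[t',t'+b/c]$, and
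\[
|y(t'+b/c)-\Phi y(t')|\le\frac{2\ell b\,e^{\kappa b}C_b}{c}\,|y(t')| .
\]
\end{lemma}

\begin{proof}
The running maximum $y^*(t)=\max_{[t',t]}|y|$ satisfies $y^*(t)\le|y(t')|+(2\ell+c\kappa)\int_{t'}^ty^*$. Gronwall's inequality gives the first claim. Let $\tilde y$ solve the same equation with $\omega=0$ and $\tilde y(t')=y(t')$. Then $\tilde y(t'+b/c)=\Phi y(t')$. The running maximum $v^*$ of $|y-\tilde y|$ satisfies $v^*(t)\le2\ell(b/c)C_b|y(t')|+c\kappa\int_{t'}^tv^*$. Gronwall's inequality gives the second claim.
\end{proof}

A \emph{burst of accuracy $\eta$} consists of the schedule of Lemma~\ref{lem:copy}, followed by $\nu\lceil\log_2c\rceil+1$ plain steps of length $h$, all run at speed $c$. The added steps make the last input small enough to be held for a long time. The duration of a burst is
\[
\Delta_c=\frac{b+h(\nu\lceil\log_2c\rceil+1)}{c},
\]
which tends to zero as $c\to\infty$ with $\eta$ fixed.

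Let $\Psi_{t,t'}$ be the flow of $\dot z=F(t,z)$ from $t'$ to $t\ge t'$. It has Lipschitz constant $e^{\ell(t-t')}$. The space $\ker A$ consists of the vectors that are constant on each unpinned component and zero on each pinned one. Both $F(t,\cdot)$ and $\Psi_{t,t'}$ act on all blocks by one and the same map, which fixes zero. Hence both map $\ker A$ into itself.

\begin{lemma}\label{lem:burst}
Let $T>0$ and $K_0=e^{\ell T}(2+8\kappa\nu hC_{\nu h}+4\kappa T)$. For every $\eta\in(0,1]$ there is $c_1\ge1$ such that the following holds for $c\ge c_1$. Suppose that a burst of accuracy $\eta$, for the current mode and with copy matrix $R$, starts at $t'$. Let $t\in[t',t'+T]$, and suppose that on $[t',t)$ the mode is constant and the events are exactly those of the burst. Then
\begin{align}
|\hx(t)-\Psi_{t,t'}(R\hx(t'))|&\le K_0\eta\,|\hx(t')|
&&\text{if } t\ge t'+b/c,\label{fine}\\
|\hx(t)|&\le K_1|\hx(t')|,
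&&\text{where } K_1=\max\{C_b,\,e^{\ell T}+K_0\}.\label{coarse}
\end{align}
\end{lemma}

\begin{proof}
For $t\le t'':=t'+b/c$, inequality \eqref{coarse} follows from Lemma~\ref{lem:pert} applied to $\hx$. For $t\ge t''$ it follows from \eqref{fine}, which we now prove.

Put $z(\tau)=\Psi_{\tau,t'}(R\hx(t'))$ and $\zeta=\hx-z$. Since $Az(\tau)=0$ for all $\tau$, we have
\begin{equation}\label{zeta}
\dot\zeta=F(\tau,\hx)-F(\tau,z)+\theta,\qquad \theta_i=-c[A\zeta(t_k^i)]_i .
\end{equation}
Thus Lemma~\ref{lem:pert} applies to $\zeta$. Here $\zeta(t')=(I-R)\hx(t')$, so $|\zeta(t')|\le2|\hx(t')|$ and $\Phi\zeta(t')=(\Phi-R)\hx(t')$. For large $c$ it follows that
\begin{equation}\label{aftercopy}
|\zeta(t'')|\le2\eta|\hx(t')| .
\end{equation}

Next let $w=(I-\Pi)\hx=(I-\Pi)\zeta$, so that $|w(t'')|\le4\eta|\hx(t')|$. From $t''$ on, the nodes sample at common times $t_k$. As $F(\tau,\Pi\hx)\in\ker A$,
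\[
\dot w=(I-\Pi)\big[F(\tau,\hx)-F(\tau,\Pi\hx)\big]-cAw(t_k),
\qquad \theta=-cAw(t_k).
\]
The first term has norm at most $2\ell|w|$, and $B^\nu w=(B^\nu-\Pi)w$. By \eqref{nu} and Lemma~\ref{lem:pert}, for large $c$, each block of $\nu$ plain steps reduces $|w|$ by at least a factor of two. Within a block, $|w|$ is at most $C_{\nu h}$ times its value at the start of the block. So block $j=0,1,\dots$ contributes at most $\kappa\nu hC_{\nu h}2^{-j}|w(t'')|$ to $\int|\theta|$.

The last sample is taken after $\lceil\log_2c\rceil$ blocks, when $|w|\le|w(t'')|/c$. From then on, $|\theta|\le\kappa|w(t'')|$. Therefore
\[
\int_{t''}^t|\theta(\tau)|\,d\tau\le(2\kappa\nu hC_{\nu h}+\kappa T)\,4\eta|\hx(t')| .
\]
Gronwall's inequality in \eqref{zeta} gives $|\zeta(t)|\le e^{\ell T}\big(|\zeta(t'')|+\int_{t''}^t|\theta|\big)$. Together with \eqref{aftercopy}, this proves \eqref{fine}.
\end{proof}

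Note that $K_0$ is independent of $\eta$, and that $K_0$ and $K_1$ are independent of $c$.

It remains to estimate how fast copies of the target spread. For $W\subset V$, let $\mathcal N_u(W)$ be the union of those components of mode $u$ that are pinned or meet $W$. Let $T_0=t_0$, and let $T_1<T_2<\cdots$ be the later jump times of the chain. Define
\begin{equation}\label{flood}
W_{-1}=\emptyset,\qquad W_j=\mathcal N_{\sigma_{T_j}}(W_{j-1}),\qquad
\Theta=\inf\{T_j-t_0:\ W_j=V\}.
\end{equation}

\begin{lemma}\label{lem:flood}
For every real $\gamma'<\gamma$ there is $C$ such that $\Pb(\Theta>T)\le Ce^{-\gamma'T}$ for all $T\ge0$ and all initial modes.
\end{lemma}

\begin{proof}
The claim is trivial for $\gamma'\le0$, so let $\gamma'>0$. The tail of the exit time $\tau_S$ from a nonempty $U_S$ is a row sum of $e^{Q_St}$, and $\gamma'<\gamma_S$. Hence there is $C'\ge1$ such that $\E e^{\gamma'\tau_S}\le C'$ for all $S$ and all starting modes in $U_S$.

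The sets $W_j$ increase. If $S=V\setminus W_j$ is nonempty, it is a union of unpinned components of mode $\sigma_{T_j}$, so $\sigma_{T_j}\in U_S$. Jumps within $U_S$ leave the set unchanged. At the first jump out of $U_S$, some node of $S$ is pinned or linked to $W_j$, so the set grows strictly. Thus $\Theta$ is a sum of at most $m$ successive exit times. The strong Markov property gives $\E e^{\gamma'\Theta}\le(C')^m$, and Markov's inequality finishes the proof.
\end{proof}

We can now state the main result. The set $W$ in the scheme records the nodes that have received a copy of the target in the current window.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:net} hold. Fix $\epsilon>0$, $p>0$ and $\delta<\gamma-p\chi$. There are $T>0$, $\eta\in(0,1]$ and $c_0$ such that, for every $c\ge c_0$, system \eqref{sys}--\eqref{law} has $p$th moment rate $\delta$ under the following scheme. The scheme uses bursts of accuracy $\eta$ and is applied on each window $[t_0+kT,\,t_0+(k+1)T)$, $k=0,1,\dots$
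\begin{enumerate}
\item At the start of the window, set $W=\emptyset$ and start a burst.
\item When a burst starts, let $u$ be the current mode. In each unpinned component, the leader is the smallest node that belongs to $W$, or the smallest node if none does. Then replace $W$ by $\mathcal N_u(W)$.
\item If the chain jumps inside a step or at its end, finish that step as planned, drop the rest of the burst, and start a new burst. If it jumps after a burst has ended, start a new burst at once.
\item Start no step when less than $H/c$ time is left in the window. There are no events outside the steps.
\end{enumerate}
Consequently, the supremum of the $p$th moment rates over all coupling strengths and all updating rules equals $\gamma-p\chi$. Some coupling strength and some updating rule make the system uniformly exponentially stable in the $p$th moment if and only if
\begin{equation}\label{crit}
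p\chi<\gamma .
\end{equation}
\end{theorem}

\begin{proof}
Choose real numbers $a>\chi$ and $\gamma'<\gamma$ with $\gamma'-pa>\delta$. For the moment, let $T$ and $\eta$ be arbitrary, and let $c\ge c_1$ be so large that $2\Delta_c<T$. We study the first window. Let $J$ be the number of jumps in $(t_0,t_0+T]$. It is stochastically dominated by a Poisson variable of mean $\bar qT$, so $\E\varrho^J<\infty$ for every $\varrho\ge1$.

\emph{Part 1: a bound for every switching path.}
Let $X(t)=\max_{[t_0,t]}|\hx|$. Whatever the modes and events, $|\theta(t)|\le c\kappa X(t)$. By Gronwall's inequality, $X$ grows by at most the factor $C_H$ on any interval of length at most $H/c$.

Put $t_*=t_0+T-H/c$. Consider a burst that starts at $t'\le t_*$. Let $\rho$ be the smaller of $t_*$ and the first jump time after $t'$. By \eqref{coarse}, $X(\rho)\le K_1X(t')$. Within a time $H/c$ after $\rho$, either a new burst starts or $t_*$ is reached. The window contains at most $J+1$ bursts. Allowing one more factor $C_H$ for $[t_*,t_0+T]$, we get
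\begin{equation}\label{allpaths}
X(t_0+T)\le K^{J+1}|\hx(t_0)|,\qquad K=K_1C_H^2 .
\end{equation}
The constant $K$ depends on $T$ and $\eta$, but not on $c$.

\emph{Part 2: well separated jumps.}
For this part, redefine $T_{J+1}=t_0+T$. Let $\Omega_c$ be the event that $T_{j+1}-T_j>2\Delta_c$ for $j=0,\dots,J$. Almost surely these finitely many gaps are positive, so $\mathbf 1_{\Omega_c}\to1$ almost surely as $c\to\infty$.

Work on $\Omega_c$. Since $H/c\le\Delta_c$, the bursts start exactly at $T_0,\dots,T_J$ and are all completed. The successive values of $W$ are the sets $W_j$ of \eqref{flood}. Let $R_j$ be the copy matrix used at $T_j$, and define
\[
z^0=\hx(t_0),\qquad z^{j+1}=\Psi_{T_{j+1},T_j}(R_jz^j).
\]
Put $\Lambda=e^{\ell T}$. By \eqref{fine},
\begin{align*}
|\hx(T_{j+1})|&\le(\Lambda+K_0\eta)|\hx(T_j)|,\\
|\hx(T_{j+1})-z^{j+1}|&\le\Lambda|\hx(T_j)-z^j|+K_0\eta|\hx(T_j)| .
\end{align*}
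Induction on $j$ yields
\begin{equation}\label{shadow}
|\hx(t_0+T)-z^{J+1}|\le\big[(\Lambda+K_0\eta)^{J+1}-\Lambda^{J+1}\big]|\hx(t_0)| .
\end{equation}

The blocks of $z^{j+1}$ indexed by $W_j$ vanish. This too follows by induction, because each component that makes up $W_j$ is pinned or has its leader in $W_{j-1}$. Furthermore, copy matrices only duplicate blocks or set them to zero. So each block of $z^{J+1}$ is zero or equals $\phi_T(x_i(t_0))-s(t_0+T)$ for some $i$. By \eqref{chi},
\begin{equation}\label{ideal}
|z^{J+1}|\le M_ae^{aT}\,\mathbf 1_{\{\Theta>T\}}\,|\hx(t_0)| .
\end{equation}

\emph{Part 3: choice of the parameters.}
Use \eqref{shadow} and \eqref{ideal} on $\Omega_c$, and \eqref{allpaths} on its complement. With Lemma~\ref{lem:flood}, this gives $\E|\hx(t_0+T)|^p\le(I_1+I_2+I_3)|\hx(t_0)|^p$, where
\begin{align*}
I_1&=2^pM_a^pC\,e^{(pa-\gamma')T},\\
I_2&=2^p\,\E\Big[\big((\Lambda+K_0\eta)^{J+1}-\Lambda^{J+1}\big)^p\Big],\\
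I_3&=\E\big[K^{p(J+1)}(1-\mathbf 1_{\Omega_c})\big].
\end{align*}
These quantities do not depend on $t_0$ or on the initial state, and there are finitely many initial modes. First choose $T$ so that $I_1\le e^{-\delta T}/3$. This fixes $\Lambda$ and $K_0$. Next, by dominated convergence, choose $\eta$ so that $I_2\le e^{-\delta T}/3$. This fixes $b$, $H$, $K$ and $c_1$. Finally, again by dominated convergence, choose $c_0\ge c_1$ so that $2\Delta_c<T$ and $I_3\le e^{-\delta T}/3$ for all $c\ge c_0$. Then
\[
\E|\hx(t_0+T)|^p\le e^{-\delta T}|\hx(t_0)|^p .
\]

At the start of each window, all nodes sample and $W$ is reset. By the Markov property, the last inequality can be iterated. Combining it with \eqref{allpaths}, we obtain
\begin{equation}\label{sup}
\E\max_{t_0+kT\le t\le t_0+(k+1)T}|\hx(t)|^p\le M_1e^{-\delta kT}|\hx(t_0)|^p,
\qquad k\ge0,
\end{equation}
where $M_1$ is the maximum of $\E K^{p(J+1)}$ over the initial modes. This proves \eqref{rate} with $M=M_1e^{|\delta|T}$. The last two assertions follow from this and Theorem~\ref{thm:upper}.
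\end{proof}

\begin{remark}
The event times do not depend on the states. The design uses $f$ and $s$ only through $\ell$, $a$ and $M_a$, so one rule serves all node dynamics and targets that share these bounds. As in \cite[Section 4]{LHC}, the jumps of the chain are seen by all nodes. Each node can compute $W$ and its own event times from the clock and the observed modes.
\end{remark}

\begin{remark}
After a jump, \eqref{law} combines the new graph with the old samples until the next event. One may instead hold the whole value of $\theta_i$ until that event. Both theorems remain true with the same proofs. On $\Omega_c$ the two conventions agree, and Part 1 uses only $|\theta|\le c\kappa X$ after a jump. In Theorem~\ref{thm:upper}, the held modes also lie in $U_S$.
\end{remark}

Although the jumps of the chain can be arbitrarily close together, Zeno behavior is excluded on every path.

\begin{proposition}\label{prop:zeno}
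In Theorem~\ref{thm:main}, there are $h_0>0$ and $K_2$, independent of $c$ and of the initial data, such that $t_{k+1}^i-t_k^i\ge h_0/c$ for all $i$ and $k$. The expected number of events of each node in a window is at most $(1+\bar qT)(K_2+\nu\lceil\log_2c\rceil)$.
\end{proposition}

\begin{proof}
Every step that starts is completed within its window, and steps do not overlap. Let $h_0$ be the minimum of $h$ and of the finitely many numbers $\tau$ and $h-\tau$ used in Lemma~\ref{lem:copy}. This gives the first claim. Let $K_2$ be one plus twice the number of steps in that lemma. A node has at most $K_2+\nu\lceil\log_2c\rceil$ events per burst, and a window has at most $J+1$ bursts.
\end{proof}

For almost sure convergence, the restriction on $\chi$ disappears.

\begin{corollary}\label{cor:as}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:net} hold and that $\gamma>0$. For every $\mu>0$, the parameters of the scheme can be chosen so that, for all large $c$ and all initial data,
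\begin{equation}\label{as}
\limsup_{t\to\infty}\frac1t\log|\hx(t)|\le-\mu
\end{equation}
almost surely. If $f$ is only locally Lipschitz and $s$ is bounded, they can be chosen so that, for some $p,M_2>0$ and all large $c$, the solution is global and satisfies \eqref{as} with probability at least $1-M_2|\hx(t_0)|^p$.
\end{corollary}

\begin{proof}
Take $p$ so small that $p\mu<\gamma-p\chi$, and take $\delta$ strictly between these numbers. By \eqref{sup}, the probability that $|\hx|$ exceeds $e^{-\mu kT}$ in window $k$ is at most $M_1e^{-(\delta-p\mu)kT}|\hx(t_0)|^p$. The Borel--Cantelli lemma gives \eqref{as}.

For the second claim, compose $f$ with the projection onto a closed ball that contains the unit neighborhood of the orbit of $s$. The new map is globally Lipschitz, and the first claim applies to it. The two networks agree as long as $|\hx|\le1$. By \eqref{sup}, the modified network ever violates this bound with probability at most $M_1(1-e^{-\delta T})^{-1}|\hx(t_0)|^p$.
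\end{proof}

If the chain is irreducible, then $\gamma>0$ exactly when $U_S\ne\mathbb S$ for all $S$. Equivalently, in the union of the graphs, every node is connected to a node that is pinned in some mode.

\section{Examples}\label{sec:ex}

Both examples use a path of $m\ge2$ nodes with undirected links of weight one and $\Gamma=I_n$. There are two modes, and the chain leaves each at rate $q>0$. In mode 1, node 1 is pinned and the links are $\{2,3\},\{4,5\},\dots$ In mode 2, no node is pinned and the links are $\{1,2\},\{3,4\},\dots$ No set $U_S$ contains both modes, and $U_V=\{2\}$. Hence $\gamma=q$ for every $m$.

\subsection{Scalar nodes}

Let $f(x)=ax$ on $\R$, so that $\chi=a$. By Theorem~\ref{thm:main}, event-triggered diffusion can make the network uniformly exponentially stable in mean square if and only if $a<q/2$.

\begin{proposition}\label{prop:gap}
If persistent coupling makes this network uniformly exponentially stable in mean square for some $c$ and $\epsilon$, then
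\[
a<\frac{3q}{2m^2+1}.
\]
\end{proposition}

\begin{proof}
The vectors $\mu_u(t)=\E[\hx(t)\mathbf 1_{\{\sigma_t=u\}}]$ satisfy
\[
\frac{d}{dt}\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix}
=\mathcal M\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix},\qquad
\mathcal M=\begin{pmatrix}(a-q)I-cA(1)&qI\\ qI&(a-q)I-cA(2)\end{pmatrix}.
\]
They tend to zero for all initial states and modes, and their initial values span $\R^{2m}$. So the symmetric matrix $\mathcal M$ is negative definite. Define $v=(v^1,v^2)$ by $v^1_i=2\lfloor i/2\rfloor$ and $v^2_i=2\lceil i/2\rceil-1$. Then $A(u)v^u=0$ and $\{v_i^1,v_i^2\}=\{i-1,i\}$. Therefore
\[
0>v^\top\mathcal Mv=a\sum_{i=1}^m\big(i^2+(i-1)^2\big)-qm
=m\Big(\frac{a(2m^2+1)}{3}-q\Big).\qedhere
\]
\end{proof}

By Proposition~\ref{prop:lmi}, conditions \eqref{quad}--\eqref{lmi} can hold only in this smaller range, whatever $c$ and $\epsilon$ are. The same is true of any criterion that guarantees mean square stability for all sampling errors below a threshold, since zero error is persistent coupling. Event timing thus raises the largest admissible $a$ by a factor of at least $(2m^2+1)/6$.

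\subsection{Chua circuits}

Take the circuit and the jump rate used in \cite{LHC}, namely $q=10$ and
\[
f(z)=\begin{pmatrix}9.78\,(z_2-z_1-g(z_1))\\ z_1-z_2+z_3\\ -14.97\,z_2\end{pmatrix},
\qquad g(z_1)=-0.75z_1-0.28\big(|z_1+1|-|z_1-1|\big).
\]
This map is continuous and piecewise affine. In the coordinates $(z_1,\sqrt{9.78}\,z_2,\sqrt{9.78/14.97}\,z_3)$, the symmetric parts of its Jacobian matrices are
\[
\begin{pmatrix}k&\sqrt{9.78}&0\\ \sqrt{9.78}&-1&0\\0&0&0\end{pmatrix},
\qquad k\in\{-2.445,\ 3.0318\}.
\]
Since $(4.74-3.0318)(4.74+1)>9.78$, their eigenvalues are below $4.74$. So $\chi\le4.74$ for every target, and $\gamma-2\chi\ge0.52$. By Theorem~\ref{thm:main}, a path of any length can be pinned to any trajectory of the circuit with mean square rate $1/2$, provided that $c$ is large enough.

In contrast, \eqref{quad}--\eqref{lmi} have no solution for any $m\ge2$, $c$ and $\epsilon$. Suppose that they had one. These conditions do not involve the target, so persistent coupling would satisfy \eqref{rate} for $s\equiv0$, with $p=2$ and $\delta>0$. The map $f$ is linear near the origin. Scaling the initial state to zero and using Fatou's lemma, we find that the linearized network also satisfies \eqref{rate}. The Jacobian matrix at the origin has the characteristic polynomial
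\[
(\lambda-3.0318)(\lambda^2+\lambda+14.97)-9.78\lambda,
\]
which is negative at $\lambda=4$. So it has a real eigenvalue $a>4$. Along the corresponding eigenvector, the linearized network is the scalar network above. Proposition~\ref{prop:gap} then gives $a<30/9$, a contradiction.

\section{Strengths, limitations of the work and directions of future research}\label{sec:lim}

Under Assumptions~\ref{as:lip} and~\ref{as:net}, criterion \eqref{crit} is exact for each node dynamics, target and chain. It needs no QUAD condition, no Lyapunov matrices and no stable mode. For linear nodes it reduces to a comparison of eigenvalues. It also shows that continuous monitoring of the states does not improve the best achievable rate when the coupling strength is free, whereas holding and timing the samples can improve it greatly over persistent coupling.

The result has several limitations. First, it does not determine the best rate at a prescribed $c$. Some lower bound on $c$ is unavoidable. If $f(x)=ax$ with $a>c\kappa$, then a nonzero $|\hx|$ increases whenever it equals its running maximum, so no rule is stabilizing. However, we have not optimized $c_0$, and the guaranteed inter-event time decreases as $1/c$.

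Second, the hypotheses of \cite[Theorem 1]{LHC} allow a singular $\Gamma$ and QUAD maps that are not globally Lipschitz. Theorem~\ref{thm:main} does not cover these cases. For singular $\Gamma$, condition \eqref{crit} is in fact not sufficient: if $f(x)=ax$ with $0<a<\gamma/p$, the component of $\hx_i$ orthogonal to the range of $\Gamma$ grows under every rule. For locally Lipschitz $f$ we have only the local statement in Corollary~\ref{cor:as}. Graphs with one-way links between strongly connected components are also left open.

Third, a burst first enlarges the disagreement inside a component and then relies on small, accurate time offsets. The transient constant $M$ can therefore be large. Input saturation, delays and clock errors are not treated, and it would be useful to know how much of the threshold survives under such constraints.

\section{Conclusions}\label{sec:con}

We have studied pinning with Markovian switching and event-triggered diffusion for globally Lipschitz nodes, under Assumption~\ref{as:net} on the graphs and the inner coupling. When the coupling strength and the event times can be chosen, uniform exponential stability in the $p$th moment is achievable exactly when $p\chi<\gamma$, and the supremum of the rates is $\gamma-p\chi$. The upper bound holds for every updating rule. It is approached at large coupling strength by a mode-dependent rule with discrete monitoring and a positive minimum inter-event time. That rule uses the timing of the samples to make ordinary diffusion copy the state of an informed node.

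\begin{thebibliography}{99}

\bibitem{Chen07}
T. Chen, X. Liu and W. Lu, Pinning complex networks by a single controller, IEEE Transactions on Circuits and Systems I, 54(6) (2007): 1317--1326.

\bibitem{Han14}
Y. Han, W. Lu, Z. Li and T. Chen, Pinning dynamic systems of networks with Markovian switching couplings and controller-node set, Systems \& Control Letters, 65 (2014): 56--63.

\bibitem{Tabuada}
P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, IEEE Transactions on Automatic Control, 52(9) (2007): 1680--1685.

\bibitem{Dimarogonas}
D. V. Dimarogonas, E. Frazzoli and K. H. Johansson, Distributed event-triggered control for multi-agent systems, IEEE Transactions on Automatic Control, 57(5) (2012): 1291--1297.

\bibitem{LHC}
W. Lu, Y. Han and T. Chen, Pinning networks of coupled dynamical systems with Markovian switching couplings and event-triggered diffusions, Journal of the Franklin Institute, 352(9) (2015): 3526--3545; arXiv:1502.00371.

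\bibitem{Shao}
H.-Y. Shao, A.-H. Hu and D. Liu, Synchronization of Markovian jumping complex networks with event-triggered control, Chinese Physics B, 24(9) (2015): 098902.

\bibitem{Han16}
Y. Han, W. Lu and T. Chen, Event-triggered stabilization of coupled dynamical systems with fast Markovian switching, 2016, arXiv:1609.09605.

\bibitem{LiuTay}
X. Liu, W. P. Tay, Z.-W. Liu and G. Xiao, Quasi-synchronization of heterogeneous networks with a generalized Markovian topology and event-triggered communication, IEEE Transactions on Cybernetics, 50(10) (2020): 4200--4213.

\bibitem{ChenLiuHuang}
Y. Chen, T. Liu and J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, 2026, arXiv:2602.07975.

\bibitem{Xu}
H. Xu, B. Wang, S. Liu, C. Shen, X. Meng and G. Wen, A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies, 2026, arXiv:2604.23203.

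\bibitem{Gupta}
V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray and B. Hassibi, Data transmission over networks for estimation and control, IEEE Transactions on Automatic Control, 54(8) (2009): 1807--1819.

\bibitem{Mitra}
A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram, Distributed state estimation over time-varying graphs: exploiting the age-of-information, 2020, arXiv:2001.07006.

\bibitem{Hendrickx}
J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, Graph diameter, eigenvalues, and minimum-time consensus, Automatica, 50(2) (2014): 635--640.

\end{thebibliography}
\end{document}
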